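# Weak convergence of self-adaptive methods for quasimonotone variational inequalities in 2-uniformly convex, uniformly smooth Banach spaces: a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Yang proved that a self-adaptive Tseng method converges weakly in Hilbert space for Lipschitz, weakly continuous, quasimonotone variational inequalities that have a dual solution and finitely many other zeros. We determine all 2-uniformly convex, uniformly smooth Banach spaces in which this theorem holds for the standard duality-mapping form of the method. They are exactly the spaces with Kalton's property (L). The customary assumption that the normalized duality mapping is weakly sequentially continuous is therefore unnecessary, and the theorem holds in $\ell^p$ for $1<p\le2$. In every space of this class without (L), including $L^p[0,1]$ for $1<p<2$, weak convergence fails for a constant mapping on some bounded convex set. The same characterization holds for the nonmonotone theorem of Liu and Yang and for their extragradient and subgradient extragradient methods.

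**Keywords** Variational inequalities · Quasimonotone mapping · Self-adaptive step size · Duality mapping · Weak convergence

**Mathematics Subject Classification** 47J20 · 47J25 · 46B20 · 90C25

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$, let $C\subseteq X$ be nonempty, closed and convex, and let $F:X\to X^*$ be continuous. We study the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in C,\tag{1}$$

together with its dual problem

$$\text{find } x^*\in C \text{ such that } \langle F(y),y-x^*\rangle\ge0\quad\forall y\in C.\tag{2}$$

Their solution sets are denoted by $S$ and $S_D$, and $S_D\subseteq S$. We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence.

In Hilbert space, the classical methods for (1) include those of Korpelevich [3], Tseng [4], and Censor, Gibali and Reich [5]. Ye and He [2] treated finite-dimensional problems assuming only $S_D\neq\emptyset$. Liu and Yang [1] combined Tseng's iteration

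$$y_n=P_C(x_n-\lambda_nF(x_n)),\qquad x_{n+1}=y_n+\lambda_n(F(x_n)-F(y_n))\tag{3}$$

with a non-monotonic step size that does not use the Lipschitz constant. Their main result [1, Theorem 3.1] gives weak convergence to a point of $S$ under the following hypotheses: $S_D\ne\emptyset$, the mapping $F$ is Lipschitz, sequentially weakly continuous and quasimonotone, and $F$ has finitely many zeros in $C\setminus S_D$. Wang, Liu and Yang [6] relaxed the continuity and finiteness conditions, still in Hilbert space.

The standard way to transfer such methods to a Banach space uses the normalized duality mapping $J$ and Alber's generalized projection [7]. The weak convergence theorems of this kind that we know assume that $J$ is weakly sequentially continuous, even for monotone problems. See [8] for the proximal point method, [9] for the projected gradient method and [10] for Tseng's method. This assumption excludes $L^p[0,1]$, and even $\ell^p$, whenever $p\neq2$ [11]. One can avoid it by changing the algorithm, as in the strongly convergent method of [12], but this leaves the behaviour of the original iteration undecided.

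In which spaces, then, does the theorem of Liu and Yang hold? We answer this question for 2-uniformly convex, uniformly smooth spaces, which are the usual setting for explicit methods with Lipschitz mappings.

* If $X$ has property (L) (Definition 2.2), both convergence theorems of [1] hold in $X$ (Theorems 3.1 and 3.2). This covers Hilbert spaces, all spaces of the class with weakly sequentially continuous $J$, the spaces $\ell^p$ with $1<p\le2$, and some spaces in which no duality mapping is weakly continuous.
* If $X$ lacks (L), both theorems fail, already for a constant $F$ (Theorem 3.3). The same example shows that the proximal point method need not converge weakly in $L^p[0,1]$ for $1<p<2$.

The improvement concerns the space, and we make no claim of novelty in the Hilbert case. The step size rule and Lemmas 3.1–3.3 adapt [1] and [10]. To our knowledge, the new ingredients are Lemma 3.4, which replaces Opial's argument [20], and the converse. The converse borrows from Baillon [14], Güler [15] and Hundal [16] the idea of turning an orbit slowly into new directions with little loss of norm. They used it to rule out strong convergence in Hilbert space.

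Section 2 contains definitions and assumptions. Section 3 gives the algorithms, the convergence theorems and their converse. Section 4 applies the characterization to concrete spaces.

## 2 Preliminaries

Throughout, $X$ is 2-uniformly convex and uniformly smooth, and hence reflexive. Put $h(x)=\frac12\|x\|^2$. Its derivative $J:X\to X^*$ is a bijection that is uniformly continuous on bounded sets, with $\|Jx\|=\|x\|$ and $\langle Jx,x\rangle=\|x\|^2$ [19]. Define

$$D(z,x)=h(z)-h(x)-\langle Jx,z-x\rangle .$$

By 2-uniform convexity [17], there is $\kappa\in(0,1]$ such that

$$D(z,x)\ge\tfrac\kappa2\|z-x\|^2\qquad\forall x,z\in X.\tag{4}$$

One can take $\kappa=1$ in Hilbert space. For $1<p\le2$, one can take $\kappa=p-1$ in $L^p$ and in the Schatten class $S_p$ [18]. Direct expansion gives $D(0,x)=h(x)$ and

$$D(z,x)=D(z,y)+D(y,x)+\langle Jy-Jx,z-y\rangle.\tag{5}$$

**Definition 2.1** A mapping $F:X\to X^*$ is *quasimonotone* if, for all $x,y\in X$,
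$$\langle F(y),x-y\rangle>0\ \Rightarrow\ \langle F(x),x-y\rangle\ge0.$$

**Definition 2.2** (see Kalton [13]) The space $X$ has *property* (L) if

$$\|w+\xi_n\|-\|w+\eta_n\|\to0$$

for every $w\in X$ and all weakly null sequences $\{\xi_n\}$, $\{\eta_n\}$ of unit vectors.

We use the following conditions.

* $(A1)$ $S_D\neq\emptyset$.
* $(A2)$ $F$ is Lipschitz continuous with constant $L>0$.
* $(A3)$ If $z_n\in C$, $z_n\rightharpoonup z$ and $F(z_n)\to0$, then $F(z)=0$.
* $(A3')$ $F$ is sequentially weakly continuous.
* $(A4)$ $F$ is quasimonotone.
* $(A4')$ If $z_n\rightharpoonup z$ and $\limsup_n\langle F(z_n),z_n\rangle\le\langle F(z),z\rangle$, then $\langle F(z_n),z_n\rangle\to\langle F(z),z\rangle$.
* $(A5)$ The set $\{z\in C:F(z)=0\}\setminus S_D$ is at most countable.
* $(A5')$ The set $S\setminus S_D$ is at most countable.

**Remark 2.1** Since $(A3')$ implies $(A3)$, the hypotheses of [1, Theorem 3.1] imply $(A1)$–$(A5)$.

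For $g\in X^*$, let $Q_C(g)$ be the unique minimizer of $h-\langle g,\cdot\rangle$ over $C$. This is the generalized projection of $J^{-1}g$ onto $C$, and in Hilbert space $Q_C=P_C$. Its optimality condition is the following.

**Lemma 2.1** [7] *We have $y=Q_C(g)$ if and only if $y\in C$ and $\langle g-Jy,z-y\rangle\le0$ for all $z\in C$.*

## 3 Main results

We begin with the Banach space form of (3). In Hilbert space, with $\kappa=1$, it is exactly Algorithm 3.1 of [1].

**Algorithm 3.1**

(Step 0) Choose $x_0\in X$, $\lambda_0>0$, $\mu\in(0,\kappa)$ and $p_n\ge0$ with $\sum_np_n<\infty$.

(Step 1) Compute
$$y_n=Q_C(Jx_n-\lambda_nF(x_n)).$$
Stop if $y_n=x_n$ or $F(y_n)=0$.

(Step 2) Compute
$$x_{n+1}=J^{-1}\big(Jy_n+\lambda_n(F(x_n)-F(y_n))\big),$$
$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|x_n-y_n\|}{\|F(x_n)-F(y_n)\|},\ \lambda_n+p_n\Big\},&F(x_n)\ne F(y_n),\\[2mm] \lambda_n+p_n,&\text{otherwise.}\end{cases}$$
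Increase $n$ by one and go to Step 1.

**Remark 3.1** If the algorithm stops, then $y_n\in S$ by Lemma 2.1. In the convergence proofs we assume that it does not stop. We write $\bar\lambda=\lambda_0+\sum_np_n$ and $\mu_n=\mu\lambda_n/\lambda_{n+1}$.

**Lemma 3.1** *Under $(A2)$, the sequence $\{\lambda_n\}$ has a positive limit. In particular, $\mu_n\to\mu$.*

*Proof* Induction gives $\lambda_n\ge\min\{\lambda_0,\mu/L\}$. The sequence $\lambda_n+\sum_{k\ge n}p_k$ is nonincreasing, so it converges, and hence so does $\{\lambda_n\}$. □

**Lemma 3.2** *Assume $(A1)$ and $(A2)$. Then $\{x_n\}$ is bounded, $\lim_nD(u,x_n)$ exists for every $u\in S_D$, and both $x_n-y_n$ and $x_{n+1}-x_n$ tend to $0$. Moreover,*

$$\liminf_{n\to\infty}\langle F(y_n),z-y_n\rangle\ge0\qquad\forall z\in C.\tag{6}$$

*Proof* Let $u\in S_D$. Applying (5) twice gives

$$D(u,x_{n+1})-D(u,x_n)=D(y_n,x_{n+1})-D(y_n,x_n)+\langle Jx_n-Jx_{n+1},u-y_n\rangle .$$

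We have
$$Jx_n-Jx_{n+1}=\big(Jx_n-\lambda_nF(x_n)-Jy_n\big)+\lambda_nF(y_n),$$
so the last pairing is nonpositive by Lemma 2.1 and (2).

Put $r_n=\|y_n-x_{n+1}\|$. The step size rule gives $\|Jy_n-Jx_{n+1}\|\le\mu_n\|x_n-y_n\|$. Therefore, by (4),

$$\begin{aligned}D(y_n,x_{n+1})&=\langle Jy_n-Jx_{n+1},y_n-x_{n+1}\rangle-D(x_{n+1},y_n)\\&\le\mu_n\|x_n-y_n\|\,r_n-\frac\kappa2r_n^2\le\frac{\mu_n^2}{2\kappa}\|x_n-y_n\|^2.\end{aligned}\tag{7}$$

It follows that

$$D(u,x_{n+1})\le D(u,x_n)-\frac{\kappa^2-\mu_n^2}{2\kappa}\|x_n-y_n\|^2.\tag{8}$$

Since $\mu_n\to\mu<\kappa$, the sequence $D(u,x_n)$ is eventually nonincreasing, and $x_n-y_n\to0$. By (4), $\{x_n\}$ is bounded. By (4) and (7), $r_n\to0$, and hence $x_{n+1}-x_n\to0$.

Finally, for $z\in C$, Lemma 2.1 yields

$$\langle F(y_n),z-y_n\rangle\ge\big\langle\lambda_n^{-1}(Jx_n-Jy_n)+F(y_n)-F(x_n),\,z-y_n\big\rangle .$$

The right side tends to $0$, which proves (6). □

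**Lemma 3.3** *Assume $(A1)$–$(A4)$. If a subsequence $\{x_{n_k}\}$ converges weakly to $x^*$, then $x^*\in C$, and $x^*\in S_D$ or $F(x^*)=0$.*

*Proof* We have $y_{n_k}\rightharpoonup x^*$, so $x^*\in C$. Suppose that $F(x^*)\ne0$. By $(A3)$, there is $m>0$ such that $\|F(y_{n_k})\|>m$ for large $k$. Choose unit vectors $q_k$ with $\langle F(y_{n_k}),q_k\rangle\ge m$.

Fix $z\in C$. By (6), there are positive numbers $\varepsilon_k\to0$ such that $z_k=z+\varepsilon_kq_k$ satisfies $\langle F(y_{n_k}),z_k-y_{n_k}\rangle>0$. Quasimonotonicity gives $\langle F(z_k),z_k-y_{n_k}\rangle\ge0$. Since $F(z_k)\to F(z)$ in norm, we obtain $\langle F(z),z-x^*\rangle\ge0$. Thus $x^*\in S_D$. □

We must now rule out two different weak cluster points $u,u'\in S_D$. The usual argument keeps only the convergence of the difference $D(u,x_n)-D(u',x_n)$, and then appeals to weak continuity of $J$. The next lemma uses the two limits separately.

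**Lemma 3.4** *Let $X$ have property* (L), *and let $\{x_n\}$ be any bounded sequence in $X$. Suppose that $x_{n_k}\rightharpoonup u$ and $x_{m_k}\rightharpoonup u'$, and that $D(u,x_n)$ and $D(u',x_n)$ both converge. Then $u=u'$.*

*Proof* Passing to subsequences, assume that $\|x_{n_k}-u\|\to a$ and $\|x_{m_k}-u'\|\to a'$. If $a=0$, then $\lim_nD(u,x_n)=0$, so $x_n\to u$ and $u'=u$. The case $a'=0$ is symmetric.

Let $a,a'>0$. For large $k$, the unit vectors

$$\xi_k=\frac{x_{n_k}-u}{\|x_{n_k}-u\|},\qquad\eta_k=\frac{x_{m_k}-u'}{\|x_{m_k}-u'\|}$$

are defined, and both sequences are weakly null. We may assume that $\langle Jx_{n_k},\xi_k\rangle\to s$ and $\langle Jx_{m_k},\eta_k\rangle\to s'$. For $z\in\{u,u'\}$ and $r>0$,

$$\begin{aligned}D(z+r\xi_k,x_{n_k})&=D(z,x_{n_k})+h(z+r\xi_k)-h(z)-r\langle Jx_{n_k},\xi_k\rangle,\\ D(z+r\eta_k,x_{m_k})&=D(z,x_{m_k})+h(z+r\eta_k)-h(z)-r\langle Jx_{m_k},\eta_k\rangle.\end{aligned}$$

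Property (L), applied with $w=z/r$, gives $h(z+r\xi_k)-h(z+r\eta_k)\to0$. Subtracting the two identities, we get

$$D(z+r\xi_k,x_{n_k})-D(z+r\eta_k,x_{m_k})\to r(s'-s).\tag{9}$$

Take $(z,r)=(u,a)$. The first term in (9) tends to $0$, because $u+a\xi_k-x_{n_k}\to0$. For the second term, $u+a\eta_k-x_{m_k}\rightharpoonup u-u'$. By (4) and weak lower semicontinuity of the norm,

$$a(s'-s)\le-\tfrac\kappa2\|u-u'\|^2 .$$

In the same way, the choice $(z,r)=(u',a')$ gives

$$a'(s'-s)\ge\tfrac\kappa2\|u-u'\|^2 .$$

As $a,a'>0$, these two inequalities force $u=u'$. □

**Lemma 3.5** *Let $\{x_n\}$ be bounded, with $x_{n+1}-x_n\to0$. If its set $K$ of weak subsequential limits is at most countable, then $\{x_n\}$ converges weakly.*

*Proof* Let $g\in X^*$. The bounded real sequence $\langle g,x_n\rangle$ has increments tending to $0$, so its limit points form an interval. By reflexivity, this interval equals $g(K)$. Being countable, it is a single point. Since $g$ is arbitrary, $K$ is a singleton. □

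**Theorem 3.1** *Let $X$ be 2-uniformly convex and uniformly smooth, with property* (L). *Under $(A1)$–$(A5)$, the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof* By Lemmas 3.2 and 3.4, at most one weak subsequential limit lies in $S_D$. By Lemma 3.3, all the others lie in the countable set of $(A5)$, which is contained in $S$. Now apply Lemma 3.5. □

The nonmonotone result [1, Theorem 3.2] extends in the same way.

**Theorem 3.2** *Let $X$ be as in Theorem 3.1. Under $(A1)$, $(A2)$, $(A3')$, $(A4')$ and $(A5')$, the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof* Let $x_{n_k}\rightharpoonup x^*$. Then $y_{n_k}\rightharpoonup x^*\in C$ and $F(y_{n_k})\rightharpoonup F(x^*)$. Inequality (6) with $z=x^*$ gives
$$\limsup_k\langle F(y_{n_k}),y_{n_k}\rangle\le\langle F(x^*),x^*\rangle.$$
By $(A4')$, $\langle F(y_{n_k}),y_{n_k}\rangle\to\langle F(x^*),x^*\rangle$. Then (6) with arbitrary $z\in C$ shows that $x^*\in S$. By Lemma 3.4 and $(A5')$, there are at most countably many such limits, and Lemma 3.5 applies. □

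**Remark 3.2** Property (L) enters only through Lemma 3.4. If $S_D$ is a singleton, both theorems hold without it.

We now prove that (L) is necessary. Let $X$ be infinite-dimensional, and fix a unit vector $e$ and a number $\sigma\in(-1,1)$. Along an arc of the unit sphere from $e$ to $-e$, the quantity $\langle Jx,e\rangle$ passes continuously from $1$ to $-1$. We can therefore choose $x_0$, and then $f\in X^*$ and $d\in X$, so that

$$\|x_0\|=\|f\|=\|d\|=f(d)=1,\qquad\langle Jx_0,e\rangle=\sigma,\qquad f(e)=f(x_0)=0 .$$

For the constant mapping $F\equiv f$, the step sizes are $\lambda_n=\lambda_0+\sum_{k<n}p_k\in[\lambda_0,\bar\lambda]$. Algorithm 3.1 becomes

$$x_{n+1}=Q_C(Jx_n-\lambda_nf)=\operatorname*{argmin}_{z\in C}\{\lambda_nf(z)+D(z,x_n)\}.\tag{10}$$

We call this sequence, continued without the stopping test, the *orbit* of $C$. Put
$$w_n=Jx_n-Jx_{n+1},\qquad v_n=w_n-\lambda_nf.$$

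Suppose that $C$ is a finitely generated convex cone containing $\mathbb Re$, and that $f\ge0$ on $C$. Lemma 2.1 gives

$$\langle v_n,x_{n+1}\rangle=0,\qquad\langle v_n,z\rangle\le0\quad\forall z\in C.\tag{11}$$

Taking $z=\pm e$ in (11), and $z=0$ in (5), we obtain

$$\langle Jx_n,e\rangle=\sigma,\qquad h(x_n)-h(x_{n+1})=D(x_{n+1},x_n)+\lambda_nf(x_{n+1}).\tag{12}$$

In particular, $\|x_n\|\le1$. For $n\ge1$, comparison with $z=x_n$ in (10) gives

$$D(x_{n+1},x_n)\le\lambda_n\big(f(x_n)-f(x_{n+1})\big).\tag{13}$$

Call $C$ *admissible with terminal point $b$* if the following hold:

* $C=\mathbb Re+\operatorname{cone}(U\cup\{b\})$, where $U$ is a finite set on which $f>0$;
* $f(b)=0$ and $\|b\|>|\sigma|$;
* the orbit of $C$ equals $b$ from some index on.

A terminal point does not lie in $\mathbb Re$, since otherwise $\|b\|=|\langle Jb,e\rangle|=|\sigma|$. The cone $\mathbb Re+\mathbb R_+x_0$ is admissible with terminal point $x_0$.

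**Lemma 3.6** *Let $C$ be admissible, with orbit $\{x_n\}$ and terminal point $b$. Let $\{\xi_j\}$ be a weakly null sequence of unit vectors, let $N\ge1$, and let $0<\delta<\|b\|-|\sigma|$. Then there is an admissible cone, with orbit $\{x_n'\}$ and terminal point $b'$, such that*

(i) *$\|x'_n-x_n\|\le\delta$ for $n\le N$;*

(ii) *$\|b'\|\ge\|b\|-\delta$;*

(iii) *$\|b'-te-a\xi_j\|\le\delta$ for some $j\ge N$, $t\in[-1,1]$ and $a\in[0,2]$.*

*Proof* Increase $N$ so that $x_N=b$. We divide the proof into three steps.

*Step 1: the new cone.* Choose $g\in X^*$ with $g(e)=0$ and $g(b)=1$. Let $Y$ be the common kernel of $f$, $g$, $Je$ and $w_0,\dots,w_{N-1}$. Since $Y$ has finite codimension, $\operatorname{dist}(\xi_j,Y)\to0$. Fix $j\ge N$ and a unit vector $\xi\in Y$ with $\|\xi-\xi_j\|\le\delta/2$.

Applying $f$, $g$ and $Je$ in turn shows that $d,b,e,\xi$ are linearly independent. Hence there is $\psi\in X^*$ with
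$$\psi(e)=\psi(d)=0,\qquad\psi(b)=\psi(\xi)=1.$$
For an integer $M\ge1$ and a number $\varepsilon\ge0$, put

$$c_0=\xi,\qquad c_i=\frac iM\,b+\Big(1-\frac iM\Big)\xi+\varepsilon2^id\quad(1\le i\le M),$$
$$C^\varepsilon=\mathbb Re+\operatorname{cone}\big(U\cup\{c_0,\dots,c_M\}\big).$$

Then $\psi(c_i)=1$ for all $i$. Also $f(c_0)=0$, and $f(c_i)=\varepsilon2^i$ for $i\ge1$. Denote the orbit of $C^\varepsilon$ and its associated functionals by $x_n^\varepsilon$, $w_n^\varepsilon$ and $v_n^\varepsilon$. They satisfy (11)–(13).

*Step 2: the first $N$ iterates.* Fix $M$. We have $C^0=C+\mathbb R_+\xi$ and $\langle v_n,\xi\rangle=0$ for $n<N$. By Lemma 2.1, $x_n^0=x_n$ for $n\le N$.

All the cones $C^\varepsilon$ lie in one finite-dimensional space. Each point of $C^0$ is the limit, as $\varepsilon\to0$, of the points of $C^\varepsilon$ with the same coefficients. Conversely, a bounded family $z_\varepsilon\in C^\varepsilon$ with $\varepsilon\le1$ has bounded coefficients. Indeed, $f$ bounds the coefficients of $U$, then $\psi$ bounds those of the $c_i$, and then the coefficient of $e$ is bounded too. So all limit points of such a family, as $\varepsilon\to0$, lie in $C^0$.

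Since $\|x_n^\varepsilon\|\le1$, we can pass to the limit in Lemma 2.1, inductively in $n$. This gives

$$x_n^\varepsilon\to x_n\quad\text{as }\varepsilon\to0,\qquad n\le N.\tag{14}$$

*Step 3: the later iterates.* By (13) and (14),

$$\sum_{n\ge N}D(x^\varepsilon_{n+1},x^\varepsilon_n)\le\bar\lambda f(x_N^\varepsilon)\to0\quad\text{as }\varepsilon\to0.\tag{15}$$

By (4) and uniform continuity of $J$ on the unit ball, $\sup_{n\ge N}\|w_n^\varepsilon\|\to0$. Hence, for all sufficiently small $\varepsilon>0$ and all $n\ge N$,

$$\|w_n^\varepsilon\|\le\lambda_0/2,\qquad\langle v_n^\varepsilon,u\rangle<0\quad\forall u\in U .$$

Fix such $\varepsilon$ and $n$, and expand $x^\varepsilon_{n+1}$ in the generators of $C^\varepsilon$. By (11), $v_n^\varepsilon$ vanishes on every generator that has a positive coefficient. So no element of $U$ occurs, and

$$x_{n+1}^\varepsilon=te+\sum_{i=0}^M\beta_ic_i,\qquad\beta_i\ge0,\qquad\sum_i\beta_i=\psi(x_{n+1}^\varepsilon)\le\|\psi\|.$$

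Suppose that $\beta_i>0$ for some $i\ge1$. Using (11) and $f(c_i)-f(c_{i-1})\ge f(c_i)/2$, we get

$$\begin{aligned}0\le\langle v_n^\varepsilon,c_i-c_{i-1}\rangle&=\frac1M\langle w_n^\varepsilon,b-\xi\rangle-\big(f(c_i)-f(c_{i-1})\big)\big(\lambda_n-\langle w_n^\varepsilon,d\rangle\big)\\&\le\frac1M\langle w_n^\varepsilon,b-\xi\rangle-\frac{\lambda_0}4f(c_i).\end{aligned}$$

Since $f(x_{n+1}^\varepsilon)=\sum_i\beta_if(c_i)$, it follows that

$$f(x_{n+1}^\varepsilon)>0\quad\Longrightarrow\quad\langle w_n^\varepsilon,b-\xi\rangle\ge\frac{M\lambda_0}4\max\Big\{2\varepsilon,\ \frac{f(x_{n+1}^\varepsilon)}{\|\psi\|}\Big\}.\tag{16}$$

By (13), the indices $n\ge N$ with $f(x_{n+1}^\varepsilon)>0$ form an initial interval, possibly empty. Sums of $\langle w_n^\varepsilon,b-\xi\rangle$ over consecutive indices telescope, so they are at most $2\|b-\xi\|\le4$. By (16), the interval is therefore finite, and

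$$\sum_{n\ge N}f(x_{n+1}^\varepsilon)\le\frac{16\|\psi\|}{M\lambda_0}.\tag{17}$$

Once $f$ vanishes at one of these iterates, (13) shows that the orbit stays constant. Its final value has the form $b'=te+a\xi$ with $a\ge0$. Here $|t|=|\langle Je,b'\rangle|\le1$ and $a\le\|b'\|+|t|\le2$. This proves (iii).

By (12), (15) and (17),

$$h(b')\ge h(x_N^\varepsilon)-\bar\lambda f(x_N^\varepsilon)-\frac{16\bar\lambda\|\psi\|}{M\lambda_0}.$$

The functional $\psi$ does not depend on $M$ or $\varepsilon$. Choose first $M$ large and then $\varepsilon$ small. By (14), both (i) and (ii) hold. Finally, (ii) gives $\|b'\|>|\sigma|$, so $b'\notin\mathbb Re$ and $a>0$. Thus $b'$ can replace the generator $c_0$, and $C^\varepsilon$ is admissible. □

Lemma 3.6 lets us steer the orbit toward any weakly null sequence while preserving $\langle Jx_n,e\rangle$ and almost preserving the norm. When (L) fails, these two quantities force different coefficients of $e$ for different sequences.

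**Lemma 3.7** *Suppose that $X$ lacks property* (L). *Then there are a unit vector $e$, weakly null sequences $\{\xi^1_j\}$, $\{\xi^2_j\}$ of unit vectors, and numbers $\sigma,\rho$ with $|\sigma|<\rho<1$ such that:*

(i) *for $i=1,2$, the functions $(t,a)\mapsto h(te+a\xi_j^i)$ converge, together with their gradients, locally uniformly on $\mathbb R^2$ to a $C^1$ function $H_i$;*

(ii) *no $t\in\mathbb R$ and $a_1,a_2\ge0$ satisfy*

$$\rho^2\le2H_i(t,a_i)\le1,\qquad\partial_tH_i(t,a_i)=\sigma\qquad(i=1,2).\tag{18}$$

*Proof* Take $w$ and two weakly null sequences of unit vectors such that $\|w+\xi_j^1\|-\|w+\xi_j^2\|$ stays away from $0$. Then $w\ne0$, and we put $e=w/\|w\|$. The gradients in (i) are bounded and equicontinuous on bounded sets. By the Arzelà–Ascoli theorem, (i) holds after passing to subsequences. Moreover,

$$H_1(\|w\|,1)\ne H_2(\|w\|,1).\tag{19}$$

Put $\nu_i=\sqrt{2H_i}$. Weak lower semicontinuity gives $\nu_i(t,a)\ge|t|=\nu_i(t,0)$, and $\nu_i(0,1)=1$. So $\nu_i$ is a norm on $\mathbb R^2$. By (4), $H_i$ is strictly convex. For distinct points $z,z'$ of the unit sphere of $\nu_i$, we therefore have

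$$\langle\nabla H_i(z),z\rangle=1,\qquad\langle\nabla H_i(z),z'\rangle<1.\tag{20}$$

By strict convexity, the only points of this sphere with $|t|=1$ are $(\pm1,0)$. For $|t|<1$ there is exactly one $\gamma_i(t)>0$ with $\nu_i(t,\gamma_i(t))=1$. Write

$$\nabla H_i(t,\gamma_i(t))=(\sigma_i(t),s_i(t)).$$

Convexity and $\nu_i(t,0)<1$ give $s_i(t)>0$. By the implicit function theorem, $\gamma_i$ is $C^1$ and $\gamma_i'=-\sigma_i/s_i$. Since $t\sigma_i+\gamma_is_i=1$, we obtain

$$\frac{\gamma_i'(t)}{\gamma_i(t)}=-\frac{\sigma_i(t)}{1-t\sigma_i(t)},\qquad\gamma_i(0)=1 .$$

If $\sigma_1\equiv\sigma_2$, then $\gamma_1\equiv\gamma_2$. By homogeneity, $H_1=H_2$ for $a>0$, contrary to (19). So there is $t_0\in(-1,1)$ with
$$\sigma:=\sigma_1(t_0)\ne\sigma_2(t_0).$$
Taking $z'=(\pm1,0)$ in (20) gives $|\sigma|<1$.

The function $\sigma_1$ is injective. Indeed, suppose that $t\ne t'$, $\sigma_1(t)=\sigma_1(t')$ and, say, $s_1(t)\le s_1(t')$. Then $t\sigma_1(t')+\gamma_1(t)s_1(t')\ge1$, contrary to (20).

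Suppose now that (18) has a solution with $\rho=1$. Since $\partial_tH_i(\pm1,0)=\pm1\neq\sigma$, we have $|t|<1$ and $a_i=\gamma_i(t)$. Thus $\sigma_1(t)=\sigma_2(t)=\sigma$. Injectivity gives $t=t_0$, a contradiction. By compactness, (18) also has no solution when $\rho<1$ is close enough to $1$. □

**Theorem 3.3** *Let $X$ be 2-uniformly convex and uniformly smooth, without property* (L). *Let $\lambda_0$, $\mu$ and $\{p_n\}$ be any parameters allowed in Algorithm 3.1. Then there are a bounded closed convex set $C$, a nonzero constant mapping $F$ with $S=S_D\ne\emptyset$, and a starting point $x_0$ such that Algorithm 3.1 never stops and $\{x_n\}$ does not converge weakly. This problem satisfies $(A1)$–$(A5)$ and $(A3')$–$(A5')$.*

*Proof* Take $e,\sigma,\rho$ and the two sequences from Lemma 3.7, and choose $x_0,f,d$ as before. Put
$$C_0=\mathbb Re+\mathbb R_+x_0,\qquad b_0=x_0,\qquad\delta_k=(1-\rho)2^{-k}.$$

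Suppose that an admissible cone $C_{k-1}$, with orbit $\{x_n^{(k-1)}\}$ and terminal point $b_{k-1}$, has been constructed. Choose an index $N_{k-1}\ge k$, larger than the earlier ones, at which this orbit equals $b_{k-1}$. Apply Lemma 3.6 with $N=N_{k-1}$ and $\delta=\delta_k$, using $\{\xi_j^1\}$ if $k$ is odd and $\{\xi_j^2\}$ if $k$ is even. This is allowed, because inductively
$$\|b_{k-1}\|-\delta_k\ge1-\sum_{i\le k}\delta_i\ge\rho>|\sigma|.$$
We obtain an admissible cone $C_k$ whose terminal point satisfies

$$\rho\le\|b_k\|\le1,\qquad\langle Jb_k,e\rangle=\sigma,\qquad\|b_k-t_ke-a_k\zeta_k\|\le\delta_k.\tag{21}$$

Here $|t_k|\le1$ and $0\le a_k\le2$, and $\zeta_k$ is a term of index at least $k$ in the chosen sequence. In particular, $\zeta_k\rightharpoonup0$.

By Lemma 3.6(i), the norm limit $x_n=\lim_kx_n^{(k)}$ exists for each $n$, and

$$\|x_{N_k}-b_k\|\le\sum_{i>k}\delta_i\to0.\tag{22}$$

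Define

$$C=\overline{\operatorname{conv}}\big(\{0\}\cup\{x_m:m\ge1\}\big),\qquad F\equiv f.$$

The set $C$ lies in the unit ball, and $f\ge0$ on $C$. Hence $S=S_D=C\cap\ker f$, and this set contains $0$. The mapping $F$ is constant and has no zeros, so all the listed conditions hold.

For $m\ge1$, both $0$ and $x_m^{(k)}$ belong to $C_k$. Apply Lemma 2.1 in $C_k$ to these points and let $k\to\infty$. This gives

$$\langle Jx_n-\lambda_nf-Jx_{n+1},z-x_{n+1}\rangle\le0$$

for $z=0$ and $z=x_m$, and therefore for all $z\in C$. So $\{x_n\}$ is the orbit (10) of $C$.

Suppose that it converges weakly. By (21) and (22), $t_k$ converges to some number $t$. Choose a subsequence of odd indices along which $a_k\to\bar a_1$, and one of even indices along which $a_k\to\bar a_2$. Lemma 3.7(i) and uniform continuity of $J$ allow us to pass to the limit in (21). We find that $(t,\bar a_1,\bar a_2)$ satisfies (18), a contradiction.

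Finally, the algorithm cannot stop. If $x_n=y_n$, then $x_n$ minimizes $f$ on $C$, and the orbit (10) would be constant from that index on. □

**Corollary 3.1** *For a 2-uniformly convex, uniformly smooth space $X$, the following are equivalent.*

(a) *$X$ has property* (L).

(b) *Whenever $(A1)$–$(A5)$ hold, every infinite sequence generated by Algorithm 3.1 converges weakly to a solution.*

(c) *Whenever $F$ is constant and $C$ is bounded, every infinite sequence generated by Algorithm 3.1 converges weakly.*

*Proof* Theorem 3.1 gives (a)⇒(b). For (b)⇒(c), note that the algorithm stops at once if $F\equiv0$. A nonzero constant mapping on a bounded $C$ satisfies $(A1)$–$(A5)$, since $C$ is weakly compact. Theorem 3.3 gives (c)⇒(a). □

**Remark 3.3** Iteration (10) is the proximal point method for the function equal to $f$ on $C$ and to $+\infty$ elsewhere. It is also the projected gradient method for $f$. Theorem 3.3 therefore applies to both methods, with constant step size if $p_n\equiv0$.

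The other two methods of [1] take the following form.

**Algorithm 3.2** Keep Steps 0 and 1 of Algorithm 3.1. In Step 2, compute
$$x_{n+1}=Q_C(Jx_n-\lambda_nF(y_n)),\qquad\theta_n=\langle F(x_n)-F(y_n),x_{n+1}-y_n\rangle,$$
$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2)}{2\theta_n},\ \lambda_n+p_n\Big\},&\theta_n>0,\\[2mm]\lambda_n+p_n,&\text{otherwise.}\end{cases}$$

**Algorithm 3.3** Proceed as in Algorithm 3.2, but with $x_{n+1}=Q_{T_n}(Jx_n-\lambda_nF(y_n))$, where
$$T_n=\{z\in X:\langle Jx_n-\lambda_nF(x_n)-Jy_n,z-y_n\rangle\le0\}.$$

**Remark 3.4** Theorems 3.1–3.3 and Corollary 3.1 also hold for Algorithms 3.2 and 3.3. To see this, note first that $2\theta_n\le L(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2)$, so Lemma 3.1 is unchanged. In both algorithms $C\subseteq T_n$ and $x_{n+1}\in T_n$. For $u\in S_D$, identity (5) and Lemma 2.1 give

$$\begin{aligned}D(u,x_n)&\ge D(u,x_{n+1})+D(x_{n+1},x_n)-\lambda_n\langle F(y_n),u-x_{n+1}\rangle,\\D(x_{n+1},x_n)&\ge D(x_{n+1},y_n)+D(y_n,x_n)-\lambda_n\langle F(x_n),x_{n+1}-y_n\rangle.\end{aligned}$$

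Adding these and using (2), (4) and the step size rule, we get

$$D(u,x_{n+1})\le D(u,x_n)-\frac{\kappa-\mu_n}2\big(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\big).$$

This replaces (7) and (8), and the remaining convergence proofs are the same. For constant $F$, both algorithms reduce to (10), so the converse is the same as well.

## 4 Examples

Every finite-dimensional space has property (L), so computations cannot exhibit the dichotomy. We give analytic examples instead. Throughout this section, $1<p<2$.

**Example 1** (The classical hypothesis) Suppose that $J$ is weakly sequentially continuous. For weakly null unit vectors $\xi_n$, dominated convergence gives

$$h(w+\xi_n)=\frac12+\int_0^1\langle J(tw+\xi_n),w\rangle\,dt\to\frac12+h(w).$$

So $X$ has (L). In particular, Theorems 3.1 and 3.2 contain the corresponding theorems of [1].

**Example 2** (Sequence and Bergman spaces) In $\ell^p$, and in the Bergman space $A^p$ of the disc regarded as a real space, weakly null sequences tend to zero pointwise. The Brezis–Lieb lemma [21] states that $\|w+\xi_n\|^p-\|\xi_n\|^p\to\|w\|^p$ for every bounded sequence $\{\xi_n\}$ in $L^p$ that tends to zero almost everywhere. Hence these spaces and their closed subspaces have (L), and Theorems 3.1 and 3.2 apply with $0<\mu<p-1$.

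The classical hypothesis fails in $\ell^p$, because
$$J(e_1+e_n)=2^{(2-p)/p}(e_1^*+e_n^*)\rightharpoonup2^{(2-p)/p}e_1^*\ne Je_1 .$$

**Example 3** (No weakly continuous duality mapping) Let $X=\mathbb R\oplus_p\ell^2$. This space embeds isometrically in $L^p$ by means of Gaussian variables, so it belongs to our class. For weakly null unit vectors $\xi_n$,
$$\|(t,w)+\xi_n\|^p\to|t|^p+(\|w\|^2+1)^{p/2}.$$
Thus $X$ has (L).

At $(1,e_1+e_n)$, a duality mapping with any gauge equals a positive multiple, independent of $n$, of $(1,2^{(p-2)/2}(e_1+e_n))$. The weak limit of these values is not parallel to $(1,e_1)$, the direction of the duality mapping at the weak limit $(1,e_1)$. So no duality mapping of $X$ is weakly sequentially continuous, yet Theorem 3.1 applies.

**Example 4** (Lebesgue spaces) Let $\Omega$ be a $\sigma$-finite measure space. If $\Omega$ is purely atomic, then $L^p(\Omega)$ has (L) by Example 2.

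Otherwise, take disjoint nonatomic sets $E,E'$ of finite positive measure. Let $w$ be the normalized indicator of $E$. Let $\xi_n$ and $\eta_n$ be normalized Rademacher sequences on $E$ and $E'$, respectively. Both sequences are weakly null, while
$$\|w+\xi_n\|^p=2^{p-1}\ne2=\|w+\eta_n\|^p.$$
Consequently, for $1<p<2$, the theorem of Liu and Yang holds in $L^p(\Omega)$ if and only if $\Omega$ is purely atomic.

**Example 5** (Schatten classes) In $S_p$, let $E_{ij}$ denote the matrix units. The sequences $\{E_{1n}\}$ and $\{E_{nn}\}$ are weakly null, and for $n\ge2$,
$$\|E_{11}+E_{1n}\|=2^{1/2}\ne2^{1/p}=\|E_{11}+E_{nn}\|.$$
So the theorem fails in $S_p$, although it holds in the diagonal subspace $\ell^p$.

## 5 Conclusions

Among 2-uniformly convex, uniformly smooth Banach spaces, the weak convergence theorems of Liu and Yang hold exactly in the spaces with property (L). This condition is strictly weaker than weak sequential continuity of the normalized duality mapping. Within this class of spaces it cannot be weakened further, even for the minimization of a linear functional over a bounded convex set. In the remaining spaces of the class, the theorems still hold when the dual solution is unique.
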